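# A Short Proof of a Corrected Minca–Sulem Reduction for Optimal Equity Infusions

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Minca and Sulem that reduces optimal equity infusion in an interbank network to one convex problem for each subset of core banks. A two-bank example shows that the theorem is false as printed. We give a short, derivative-free proof of a corrected statement. The reduction always finds the best strategy among those that fund only banks solvent in equilibrium. Its sub-problems always decouple from the network, and they are convex when the funded banks can meet their withdrawals. With no additional assumption, the unrestricted problem also reduces to convex programs, but these are indexed by subsets of all banks. That problem is NP-hard even with two core banks.

Keywords: Systemic risk, Financial networks, Bank runs, Optimal intervention, Monotone fixed points, Convex optimization.

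# 1 Introduction

Cash given to a distressed bank reduces its fire sales and raises its payments to other banks. A government with a limited budget must therefore optimize over the equilibria of a network. In the model of Eisenberg and Noe (2001), minimizing unpaid debt is a linear program, see Li and Pollak (2012). With default costs, as in Rogers and Veraart (2013), payments jump at the solvency threshold and convexity is lost.

Minca and Sulem (2014), henceforth MS, add runs by short term creditors and allow infusions only in a given set of *core banks*. Their main result, Theorem 8, asserts that an optimal strategy is found by solving one sub-problem for each set of core banks kept solvent, and retaining the best solution. Their Corollary 13 asserts that each sub-problem is convex and has a unique solution. The argument, the only one we know for this theorem, isolates a scalar fixed point for each bank and differentiates it twice. We ask whether this calculation is needed, and how much of the statement holds.

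**The statement cannot be proved at its printed strength, because it is false.** It rests on the claim that funding a bank which stays insolvent is never optimal (MS, Proposition 6). Such an infusion, however, may be the only way to rescue a creditor outside the core (Example 8). Convexity and uniqueness can also fail (Examples 9 and 10).

Our main result (Theorem 5) is the corrected statement, with the sub-problems of MS unchanged. Their procedure is optimal among strategies that fund only banks solvent in equilibrium. It therefore solves the original problem exactly when that problem has a solution of this kind. The sub-problems decouple from the network, and they are convex if the funded banks can meet their withdrawals. Proposition 6 gives sufficient conditions on the data for convexity, unrestricted optimality and uniqueness.

The proof uses two observations. The equilibrium is the largest solution of a system of inequalities, and the dead-weight loss is the minimum of two convex functions. These replace Proposition 10, Lemma 11 and Appendix A of MS. We need no uniqueness of fixed points, no differentiability and no bound on the slope of the outflow schedule.

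The same observations reduce the unrestricted problem to convex programs indexed by subsets of all $n$ banks (Theorem 7). Unless P = NP, a small core does not make that problem solvable in polynomial time (Proposition 11).

Several ideas come from earlier work.

- The model, the sub-problems and the auxiliary fixed point in which a given set of banks pays in full are due to MS. Lemma 2 is the argument of Knaster and Tarski, see Tarski (1955).
- Relaxing the clearing equations to inequalities goes back to Eisenberg and Noe (2001, Lemma 4), and Li and Pollak (2012) apply it to infusions. Li et al. (2014) and Ararat and Meimanjan (2019) add one binary variable per bank. Theorem 7 adapts this device to runs.
- The value of giving cash to defaulting banks is studied by Demange (2018). The rerouting in Proposition 6(b) follows Egressy and Wattenhofer (2021, Lemma 4).
- NP-hardness of bailout problems, with no bound on the number of eligible banks, is proved by Jackson and Pernoud (2020), Egressy and Wattenhofer (2021) and Klages-Mundt and Minca (2021). Banks are used as logic gates by Schuldenzucker et al. (2017).

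Section 2 recalls the model. Section 3 contains the two reductions, their proofs and the counterexamples, and Section 4 concludes. The appendices prove Propositions 6 and 11, on which neither theorem depends.

# 2 The model

## 2.1 Banks and their balance sheets

Bank $i\in[n]=\{1,\dots,n\}$ holds cash $\gamma_i\ge0$ and $y_i\ge0$ units of an illiquid asset. This asset has fundamental price $1$ and fire-sale price $p\in(0,1]$. The bank has stable debt $\ell_i\ge0$ and unstable short term debt $s_i\ge0$, with total $D_i:=\ell_i+s_i>0$. It owes $\ell_i\pi_{ij}$ to bank $j$, where $\pi_{ij}\ge0$ and $\sum_j\pi_{ij}\le1$.

Let $x\in\mathbb R_+^n$ be a vector of asset-to-debt ratios. Bank $j$ is **solvent** if $x_j\ge1$, and it repays the fraction $x_j\wedge1$ of its debt. Before infusions and fire sales, the assets of bank $i$ are worth
$$a_i(x):=y_i+\gamma_i+\sum_j\ell_j\pi_{ji}(x_j\wedge1).$$
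This function is bounded, non-decreasing and concave.

## 2.2 Runs and dead-weight losses

A bank with ratio $z\ge1$ faces withdrawals $s_ig(z)$. We use only the following part of Assumption 1 of MS.

**Assumption 1.** *The schedule $g:[1,\infty)\to[0,1]$ is continuous, non-increasing and convex.*

**Definition 1.** The **dead-weight loss** of bank $i$, at ratio $z\ge0$ and infusion $t\ge0$, is $\delta_i:=\delta_i^0\wedge\delta_i^1$, where
$$\delta_i^0(z,t):=(1-p)y_i,\qquad
\delta_i^1(z,t):=\begin{cases}\frac{1-p}{p}\big(s_ig(z)-\gamma_i-t\big)^+&\text{if }z\ge1,\\ +\infty&\text{if }z<1.\end{cases}$$

This is Eq. (2) of MS, written as a minimum. Branch $0$ corresponds to selling everything, and branch $1$ to selling just enough to meet withdrawals. *Each branch is jointly convex, lower semicontinuous and non-increasing in both variables.*

## 2.3 Equilibrium with intervention

For infusions $\xi\in\mathbb R_+^n$, the equilibrium $R(\xi)$ is the largest fixed point of
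$$\Phi(x,\xi)_i:=\frac{a_i(x)+\xi_i-\delta_i(x_i,\xi_i)}{D_i}.$$
The map $\Phi(\cdot,\xi)$ is non-negative, bounded and non-decreasing, so the next lemma applies to it.

**Lemma 2.** *A bounded non-decreasing map $F:\mathbb R_+^n\to\mathbb R_+^n$ has a fixed point that dominates every $x$ with $x\le F(x)$.*

*Proof.* The set of such $x$ is bounded and contains $0$. Let $w$ be its coordinatewise supremum. Each member satisfies $x\le F(x)\le F(w)$, so $w\le F(w)$. By monotonicity $F(w)$ is then a member, so $F(w)\le w$. $\square$

Call $x\in\mathbb R_+^n$ **sustainable** under $\xi$ if $x\le\Phi(x,\xi)$, that is,
$$D_ix_i+\delta_i(x_i,\xi_i)\le a_i(x)+\xi_i\qquad\text{for all }i.\tag{1}$$
By Lemma 2, *$R(\xi)$ is the largest sustainable vector.*

# 3 The government's optimization problem

## 3.1 Statement of the problem

Fix a core $\mathcal C\subseteq[n]$, a budget $M\ge0$ and a dividend rate $d\ge0$. The admissible strategies form the set
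$$\mathcal A_M:=\Big\{\xi\in\mathbb R_+^n:\ \xi=0\text{ outside }\mathcal C,\ \sum_i\xi_i\le M\Big\}.$$
The loss attached to a bank adds up its dead-weight loss, the government's opportunity cost, the creditors' shortfall and the government's shortfall:
$$\begin{aligned}\lambda_i(z,t)&:=\delta_i(z,t)+dt+D_i(1-z)^++\big((1+d)t-D_i(z-1)^+\big)^+\\
&=\delta_i(z,t)+dt+\big((1+d)t-D_i(z-1)\big)^+.\end{aligned}\tag{2}$$
The second line follows by separating the cases $z<1$ and $z\ge1$. The **total loss** is
$$L(\xi):=\sum_i\lambda_i(R_i(\xi),\xi_i).$$
This is Eq. (12) of MS, with the sign in the government's shortfall taken from their Eqs. (8), (20) and (21).

The function $\lambda_i$ is lower semicontinuous, and non-increasing in $z$. Replacing $\delta_i$ by $\delta_i^k$ in (2) gives a jointly convex function $\lambda_i^k$, for $k=0,1$.

**Problem 3** ($\mathcal P_M$). *Minimize $L$ over $\mathcal A_M$.*

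For $S\subseteq\mathcal C$, the sub-problem $\mathcal P_M^S$ of MS is to minimize $L$ over
$$\mathcal A_M^S:=\{\xi\in\mathcal A_M:\ \xi=0\text{ outside }S,\ R(\xi)\ge1\text{ on }S\}.$$
Its value is denoted by $L^*(S)$, with $\inf\emptyset=+\infty$. Note that $\mathcal A_M^\emptyset=\{0\}$. The strategies that fund only solvent banks form the set
$$\mathcal B_M:=\{\xi\in\mathcal A_M:\ R_i(\xi)\ge1\text{ whenever }\xi_i>0\}.$$

**Lemma 4.** *For every $\xi\in\mathcal A_M$,*
$$L(\xi)=\min\Big\{\sum_i\lambda_i(x_i,\xi_i):\ x\text{ is sustainable under }\xi\Big\}.\tag{3}$$
*The problem $\mathcal P_M$ and every feasible $\mathcal P_M^S$ have a solution.*

*Proof.* The sum is non-increasing in $x$, and $R(\xi)$ is the largest sustainable vector. This gives (3). The pairs $(x,\xi)\in\mathbb R_+^n\times\mathcal A_M$ satisfying (1) form a compact set, on which the lower semicontinuous sum attains its minimum. For $\mathcal P_M^S$, add the closed constraints $x\ge1$ on $S$ and $\xi=0$ outside $S$. $\square$

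## 3.2 Solution of the problem

We say that **the banks in $S$ can meet their withdrawals** if
$$s_ig(R_i(\xi))\le\gamma_i+\xi_i+py_i\qquad\text{for all }i\in S,\ \xi\in\mathcal A_M^S.\tag{W}$$

The following is the corrected form of Theorem 8 and Corollary 13 of MS.

**Theorem 5.** *Under Assumption 1, the following hold.*

*(i) Let $S\subseteq\mathcal C$. One network fixed point, independent of $\xi$, determines a constant $L_0^S$ and functions $L_i^S:\mathbb R_+\to[0,\infty]$, $i\in S$, such that for every $\xi\in\mathcal A_M$ vanishing outside $S$,*
$$L_0^S+\sum_{i\in S}L_i^S(\xi_i)=\begin{cases}L(\xi)&\text{if }\xi\in\mathcal A_M^S,\\+\infty&\text{otherwise.}\end{cases}\tag{4}$$

*(ii) Each $L_i^S$ is the minimum of two convex functions. If (W) holds, then $\mathcal A_M^S$ is convex and $L$ is convex on it.*

*(iii) Let $S^*$ minimize $L^*$ over the subsets of $\mathcal C$, and let $\xi^*$ solve $\mathcal P_M^{S^*}$. Then $\xi^*$ minimizes $L$ over $\mathcal B_M$. It solves $\mathcal P_M$ if and only if $\mathcal P_M$ has a solution in $\mathcal B_M$.*

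*Proof.* (i) Define $F(x)_i:=1$ for $i\in S$ and $F(x)_i:=\Phi(x,0)_i$ for $i\notin S$. Let $w$ be the fixed point given by Lemma 2. For $i\in S$, put
$$Z_i(t):=\{z\ge1:\ D_iz+\delta_i(z,t)\le a_i(w)+t\}.$$
Fix $\xi\in\mathcal A_M$ vanishing outside $S$, and write $R=R(\xi)$.

Suppose that $R\ge1$ on $S$. Lowering these coordinates to $1$ gives a vector $x$ with $a(x)=a(R)$, and hence $x=F(x)$. Thus $x\le w$. It follows that $R\le w$ outside $S$ and that $a(R)\le a(w)$. By (1), $R_i\in Z_i(\xi_i)$ for all $i\in S$.

Conversely, suppose that $z_i\in Z_i(\xi_i)$ for all $i\in S$. The vector $x$ equal to $z$ on $S$ and to $w$ elsewhere has $a(x)=a(w)$, so it is sustainable. Thus $R\ge z\ge1$ on $S$ and $R\ge w$ outside $S$.

Therefore $\xi\in\mathcal A_M^S$ exactly when all the sets $Z_i(\xi_i)$ are non-empty. In that case
$$R_i=\max Z_i(\xi_i)\quad(i\in S),\qquad R_i=w_i\quad(i\notin S).\tag{5}$$
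Since $\lambda_i$ is non-increasing in $z$, Eq. (4) holds with
$$L_0^S:=\sum_{i\notin S}\lambda_i(w_i,0),\qquad L_i^S(t):=\inf_{z\in Z_i(t)}\lambda_i(z,t).$$

(ii) For $k=0,1$, let
$$L_i^{S,k}(t):=\inf\{\lambda_i^k(z,t):\ z\ge1,\ D_iz+\delta_i^k(z,t)\le a_i(w)+t\}.$$
A convex combination of feasible pairs $(z,t)$ is feasible, and it costs at most the same combination of their costs. Hence $L_i^{S,k}$ is convex.

Replacing $\delta_i$ by a branch can only tighten the constraint and raise the cost. At each $(z,t)$, one of the two branches changes neither. Hence $L_i^S=L_i^{S,0}\wedge L_i^{S,1}$.

Under (W), we have $\delta_i=\delta_i^1$ at the minimizing point $(R_i(\xi),\xi_i)$, for all $i\in S$ and $\xi\in\mathcal A_M^S$. Since also $L_i^{S,1}\ge L_i^S$ everywhere, Eq. (4) remains true with $L_i^{S,1}$ in place of $L_i^S$. Its left side is then convex, which proves the claim.

(iii) The set $\mathcal B_M$ is the union of the sets $\mathcal A_M^S$: each of them lies in $\mathcal B_M$, and any $\xi\in\mathcal B_M$ lies in the one with $S=\{i:\xi_i>0\}$. Both assertions follow. $\square$

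Even without (W), choosing a branch for each bank in $S$ splits $\mathcal P_M^S$ into $2^{|S|}$ separable convex problems. Minimizing over $\mathcal B_M$ thus takes at most $3^{|\mathcal C|}$ convex problems. When (W) holds for every $S$, the $2^{|\mathcal C|}$ problems of MS suffice.

The next proposition, proved in Appendix A, recovers the stronger claims of MS under conditions on the data.

**Proposition 6.**

*(a) Condition (W) holds if no bank in $S$ has interbank assets exceeding its stable debt, that is, if $\sum_j\ell_j\pi_{ji}\le\ell_i$ for all $i\in S$.*

*(b) The problem $\mathcal P_M$ has a solution in $\mathcal B_M$ if every $i\in\mathcal C$ satisfies $\pi_{ij}=0$ for all $j\notin\mathcal C$ and $\ell_i\sum_j\pi_{ij}\le\frac{2d}{1+2d}D_i$.*

*(c) The problem $\mathcal P_M^S$ has at most one solution if (W) holds, $d>0$, and $g$ is strictly convex on the interval where it is positive.*

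**The case when insolvent banks may be funded.** For $T\subseteq[n]$, put $k(i)=1$ if $i\in T$ and $k(i)=0$ otherwise. Consider the program
$$\mathcal Q_M^T:\qquad\begin{aligned}&\underset{x\in\mathbb R_+^n,\ \xi\in\mathcal A_M}{\text{Minimize}}\quad\sum_i\lambda_i^{k(i)}(x_i,\xi_i)\\
&\text{subject to}\quad D_ix_i+\delta_i^{k(i)}(x_i,\xi_i)\le a_i(x)+\xi_i\quad\text{for all }i.\end{aligned}$$
The program $\mathcal Q_M^\emptyset$ admits the point $(0,0)$. Every feasible $\mathcal Q_M^T$ has a solution, by compactness as in Lemma 4.

**Theorem 7.** *Under Assumption 1, each $\mathcal Q_M^T$ is a convex program. If $T^*$ gives the smallest value among all $T\subseteq[n]$ and $(x^*,\xi^*)$ solves $\mathcal Q_M^{T^*}$, then $\xi^*$ solves $\mathcal P_M$.*

*Proof.* The functions $\delta_i^k$ and $\lambda_i^k$ are convex and $a_i$ is concave, so the program is convex.

Since $\delta_i\le\delta_i^k$, any feasible pair $(x,\xi)$ satisfies (1), and by (3) its cost is at least $L(\xi)$. Conversely, given $\xi\in\mathcal A_M$, choose for each bank a branch that equals $\delta_i$ at $(R_i(\xi),\xi_i)$. For the corresponding $T$, the pair $(R(\xi),\xi)$ is feasible and costs $L(\xi)$. Hence $L(\xi^*)\le L(\xi)$. $\square$

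## 3.3 Numerical examples

Each example has $p=\frac12$ and $M=2$, and contains a bank that is fundamentally insolvent or illiquid, as Theorem 8 of MS requires. We take any $d\in[0,1]$. For $g$ we take a smooth convex function equal to $(2-z)^+$ outside $[1.9,\,2.1]$. It satisfies all of Assumption 1 of MS.

**Example 8 (Theorem 8 of MS fails).** Let $n=2$ and $\mathcal C=\{1\}$. Let $\pi_{12}=1$, with all other $\pi_{ij}$ equal to zero.

| Bank | $y_i$ | $\gamma_i$ | $\ell_i$ | $s_i$ |
|---|---|---|---|---|
| 1 | 2 | 1 | 5 | 5 |
| 2 | 8 | 1 | 10 | 1 |

With an infusion $t\le2$, bank 1 has assets of at most $5$ against a debt of $10$. It is insolvent, and $R_1=(2+t)/10$. Hence $\mathcal A_M^{\{1\}}$ is empty, and the procedure of MS returns $\xi^*=0$.

Bank 2 has assets $9+5R_1=10+t/2$ against a debt of $11$, and its cash covers any withdrawal. It is therefore solvent exactly when $t=2$. The four terms in the first line of (2), summed over the two banks, are as follows.

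| $t$ | $R$ | Dead-weight loss | Opportunity cost | Creditors' shortfall | Government's shortfall | $L$ |
|---|---|---|---|---|---|---|
| $0$ | $(\frac15,\frac6{11})$ | $5$ | $0$ | $13$ | $0$ | $18$ |
| $2$ | $(\frac25,1)$ | $1$ | $2d$ | $6$ | $2+2d$ | $9+4d$ |

Thus $\xi^*=0$ is not optimal. The conclusion is the same if the government's shortfall is omitted, as the sign printed in Eq. (12) of MS would imply, or if both shortfalls are omitted.

**Example 9 (convexity can fail without (W)).** The only core bank has $y_1=6$, $\gamma_1=0$ and $\ell_1=s_1=10$, all owed to outside creditors. It holds a claim of $28$ on a second bank, whose only asset is $28$ in cash and which has no other debt. For $0\le t\le2$, the equation for the ratio $z\ge1$ of the core bank is
$$20z+\min\{3,(10g(z)-t)^+\}=34+t.$$
The left side is strictly increasing in $z$. Substitution shows that the solution is $z=(34+t-\Delta)/20$, with dead-weight loss $\Delta=\min\{3,6-3t\}$. Both shortfalls vanish. The objective of $\mathcal P_M^{\{1\}}$ is therefore $\min\{3,6-3t\}+dt$, which is not convex on $[0,2]$.

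**Example 10 (uniqueness can fail under (W)).** Take two unconnected core banks, each with $y_i=34$, $\gamma_i=0$ and $\ell_i=s_i=10$. The same computation gives dead-weight losses $6-3\xi_i$ and no shortfalls, so
$$L(\xi)=12-(3-d)(\xi_1+\xi_2).$$
Every division of the full budget is optimal. The government is repaid in full in each case, so the tie-breaking rule of MS (their Assumption 3) does not select one.

Finally, the gap exposed by Example 8 cannot be closed by another polynomial-time sub-problem for each subset of the core, unless P = NP. The proof is in Appendix B.

**Proposition 11.** *Fix a rational $d\ge0$. Given rational data and a threshold $\Gamma$, written in binary, it is NP-hard to decide whether the value of $\mathcal P_M$ is at most $\Gamma$. This holds even for acyclic networks with $|\mathcal C|=2$, $p=\frac12$ and all $s_i=0$.*

# 4 Conclusions

The reduction of Minca and Sulem is exact for a government that funds only banks solvent in equilibrium. Its decoupling follows from monotonicity. Its convexity, when the funded banks can meet their withdrawals, follows from writing the equilibrium conditions as inequalities.

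A government that may also pass cash through insolvent banks can do strictly better. Its problem is still a finite family of convex programs, but it is NP-hard already for two core banks.

# A Proof of Proposition 6

*Proof.* (a) Suppose that (W) fails for some $i\in S$ and $\xi\in\mathcal A_M^S$. Then $py_i+\gamma_i+\xi_i<s_i$, and the dead-weight loss of bank $i$ is $(1-p)y_i$. By (1),
$$D_iR_i(\xi)\le py_i+\gamma_i+\xi_i+\ell_i<D_i,$$
which contradicts solvency.

(b) The pairs $(x,\xi)$ that minimize the sum in (3), with $\xi$ ranging over $\mathcal A_M$, form a compact set. Choose one with the smallest $\sum_j\xi_j$. We may take $x=R(\xi)$. Suppose that $t:=\xi_i>0$ and $x_i<1$ for some $i$.

Set $\xi_i$ to zero and lower $x_i$ by $t/D_i$. The new ratio is non-negative, because the fixed point equation gives $D_ix_i\ge t$. By (2), $\lambda_i$ falls by $2dt$. Each $a_j(x)$ falls by $q_j:=t\ell_i\pi_{ij}/D_i$, which is zero outside $\mathcal C$.

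Now add $q_j$ to each $\xi_j$. This restores all the inequalities (1), and it raises $\lambda_j$ by at most $(1+2d)q_j$. By hypothesis,
$$\sum_jq_j\le\frac{2d}{1+2d}\,t<t.$$
The new pair is therefore admissible, has no larger cost and spends strictly less. This contradiction shows that $\xi\in\mathcal B_M$.

(c) Suppose that $\xi$ and $\xi'$ are solutions with $t:=\xi_i<t':=\xi_i'$. Let $z,z'$ be the corresponding ratios of bank $i$, and let $\Delta,\Delta'$ be its dead-weight losses. Since $Z_i(t)\subseteq Z_i(t')$, Eq. (5) gives $z\le z'$, and hence $\Delta'\le\Delta$. The fixed point equations
$$D_iz+\Delta=a_i(w)+t,\qquad D_iz'+\Delta'=a_i(w)+t'$$
then give $z<z'$.

If $\Delta=0$, then $L_i^S(u)=du+(du+D_i-a_i(w))^+$ at both $u=t$ and $u=t'$. By (4), lowering $\xi_i'$ to $t$ strictly improves $\xi'$, which is impossible.

By (W), we thus have $\Delta=\delta_i^1(z,t)>0$. This forces $p<1$, $s_i>0$ and $g(z)>0$, so $g$ is not affine on $[z,z']$. At the midpoint of $(z,t)$ and $(z',t')$, the value of $\delta_i^1$ is therefore strictly below $(\Delta+\Delta')/2$. Hence $L_i^{S,1}$ satisfies a strict midpoint inequality between $t$ and $t'$. The other functions $L_j^{S,1}$ are convex, so $(\xi+\xi')/2$ has loss below $L^*(S)$, a contradiction. $\square$

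# B Proof of Proposition 11

*Proof.* We reduce from PARTITION, which is NP-complete (Karp, 1972): given positive integers $v_0,\dots,v_{m-1}$ with even sum $2V$, decide whether some subfamily sums to $V$.

**The network.** For each $\sigma\in\{0,1\}$, create a core bank $c_\sigma$, banks $(\sigma,k)$ for $0\le k<m$, called gates, and a terminal bank $e_\sigma$. The interbank debts are the following:

- $c_\sigma$ owes $2^m$ to each gate $(\sigma,k)$;
- gate $(\sigma,j)$ owes $2^{j+1}$ to each gate $(1-\sigma,k)$ with $k<j$, and $2v_j$ to $e_\sigma$.

Let $B$ be the sum of these debts, and put $Y:=8B^2$ and $M:=m(2^m+1)$. All banks have $\gamma_i=s_i=0$. Core banks have $y_i=0$ and $\ell_i=m2^m$.

For the other banks, we specify $\ell_i$ through the *capital* $y_i+\sum_j\ell_j\pi_{ji}-\ell_i$. Gate $(\sigma,k)$ has $y_i=Y$ and capital $2^m-2^k-\frac34$, so that $Y\le\ell_i\le Y+B$. Put
$$\Gamma:=(1+2d)M+\sum_{i\text{ not terminal}}(y_i+\ell_i).$$
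Terminal banks have $y_i=2\Gamma+2$ and capital $V+\frac12$. The network is acyclic and can be constructed in polynomial time.

The non-terminal banks contribute at most $\Gamma$ to $L$. A terminal bank contributes $0$ if it is solvent, and more than $\Gamma$ otherwise. Thus $L(\xi)\le\Gamma$ exactly when both terminal banks are solvent.

**The equilibrium.** The ratios are determined one bank at a time, debtors first. Since $s_i=0$, a non-core bank is solvent exactly when the write-down on its interbank claims does not exceed its capital. An insolvent gate has ratio between $\frac{Y/2}{Y+B}$ and $\frac{Y/2+B}{Y}$, and hence within $B/Y$ of $\frac12$.

Let $f_{\sigma,k}\in\{0,1\}$ indicate that gate $(\sigma,k)$ is insolvent, and put $u_\sigma:=(2^m-\xi_{c_\sigma}/m)^+$. Up to an error of at most $B^2/Y=\frac18$, the write-downs of $(\sigma,k)$ and $e_\sigma$ are respectively
$$W_{\sigma,k}:=u_\sigma+\sum_{j>k}2^jf_{1-\sigma,j},\qquad E_\sigma:=\sum_kv_kf_{\sigma,k}.$$
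In particular, $e_\sigma$ is solvent exactly when $E_\sigma\le V$.

**From a strategy to a partition.** The budget gives $u_0+u_1\ge2^m-1$. We claim that $f_{0,k}+f_{1,k}\ge1$ for all $k$. If this holds for all $j>k$, then
$$W_{0,k}+W_{1,k}\ge(2^m-1)+(2^m-2^{k+1}).$$
One of the two terms on the left is thus at least $2^m-2^k-\frac12$. This exceeds the capital of the gate by $\frac14>\frac18$, so that gate is insolvent. The claim follows by downward induction.

Hence $E_0+E_1\ge2V$. If both terminal banks are solvent, then $E_0=V$, and a partition exists.

**From a partition to a strategy.** Let $I_0,I_1$ partition the indices into two sets of weight $V$. The infusions
$$\xi_{c_\sigma}:=m\Big(2^m-\sum_{j\in I_\sigma}2^j\Big)$$
sum to $M$ and give $u_\sigma=\sum_{j\in I_\sigma}2^j$. We claim that $f_{\sigma,k}=0$ whenever $k\notin I_\sigma$. If this holds for both values of $\sigma$ at all indices $j>k$, then for $k\notin I_\sigma$,
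$$W_{\sigma,k}\le\sum_{j\ne k}2^j=2^m-2^k-1.$$
This is below the capital of the gate by $\frac14$, so the gate is solvent. The claim follows by downward induction. Hence $E_\sigma\le V$ for both $\sigma$, and $L(\xi)\le\Gamma$. $\square$
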